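# On Ordinal Potential Linear Quadratic Games: Rigidity and Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quadratic (LQ) games with coupled dynamics rarely have an exact potential. We study the weaker notion of an ordinal potential, for infinite-horizon games in continuous time with nondegenerate noise. Under full-state feedback, suppose the plant is controllable, with at least three states and two independent input directions. Then either all losses agree up to positive affine maps, or every nonempty open set of stabilizing gains contains a cycle of four strict unilateral improvements. Under local feedback the answer changes. Consider a strongly connected network of at least three scalar nodes with independent noises, where each player observes, actuates and pays for its own node. This game has an ordinal potential for all positive loss weights if and only if the network satisfies detailed balance. Under detailed balance, independent policy gradient with sufficiently small steps converges to a Nash equilibrium from every stabilizing initial gain, for any coupling strength, and also in discrete time. If, in continuous time, the network also has no eigenvalue with positive real part, the equilibrium is unique. Convergence from positive gains is then linear, at a rate determined by the data of individual nodes.

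## 1 Introduction

In power grids and vehicle formations, several decision makers tune controllers that act on one physical system. For one decision maker with linear dynamics and a quadratic loss, policy gradient finds the optimal gain [5]. With several, it can avoid Nash equilibria and cycle [10], and it can destabilize the plant [14]. Global guarantees are known only for special classes of games; see the account in [14].

Potential games [11] are a natural source of such guarantees. Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour [8] asked which LQ games have an exact potential. For finite-horizon scalar games with two players and state feedback, they showed that the losses must essentially coincide. Guo and Zhang [6] reached a similar conclusion in higher dimension under a rank condition. Both papers obtain larger classes by decoupling the dynamics as well as the information. For decoupled, independent states, Plank and Zhang [13] proved global convergence of policy gradient. These results suggest that potential methods fail once self-interested players are physically coupled.

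An exact potential, however, must reproduce the size of each unilateral improvement, while an *ordinal* potential only reproduces its sign. Ewerhart [4] gave necessary conditions for ordinal potentials at the equilibria of smooth games. For LQ games, Varga, Huang and Hohmann [15] identify quadratic ordinal potentials under a different definition, and [14] studies a local symmetry condition at an equilibrium. We know of no characterization of the feedback LQ games that have an ordinal potential.

Our local-feedback model is closest to that of Jiang, Cui, Zhang and Cortés [9]. For stable symmetric networks they proved that an equilibrium exists, proposed a gradient scheme, and conjectured uniqueness under an additional structural condition.

### 1.1 Contributions

We work over an infinite horizon and, except in Section 4.3, in continuous time.

- **Full-state feedback.** For controllable plants with at least three states and two independent input directions, an ordinal potential exists only if the losses agree up to positive affine maps. In every other case, improvement cycles occur near every stabilizing gain (Theorem 4).
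- **Local feedback.** A strongly connected network of at least three scalar nodes, with independent noises and local losses, has an ordinal potential for all weights exactly when it satisfies detailed balance (Theorem 7). The potential is explicit, and the players' weights need not be related in any way.
- **Learning.** Under detailed balance, policy gradient with small steps converges to a Nash equilibrium from every stabilizing gain, even when the open-loop network is unstable (Theorem 9). When no open-loop eigenvalue has positive real part, we prove uniqueness and an explicit linear rate (Theorem 10). This gives uniqueness in the setting of [9] without an additional condition.

Section 2 defines the games, Section 3 proves the two characterizations, and Section 4 treats equilibria and learning. Section 5 lists the cases that remain open.

### 1.2 Notations

The standard basis vectors are $e_i$. For a function $f$ of two vector variables, $d_1f$ and $d_2f$ are its partial differentials, and $f''(v,w)=d_1d_2f(v,w)$ is its *mixed* second derivative. A property holds *generically* if it holds outside the zero set of a nonzero polynomial. We often use that an identity between rational functions holds identically once it holds on a nonempty open set.

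## 2 Linear quadratic game setup

### 2.1 Linear quadratic games

The state $x\in\mathbb R^n$ evolves as
$$dx=(Ax+Bu)\,dt+dw,\qquad B=[b^1,\dots,b^N],$$
where player $i$ controls $u^i\in\mathbb R$ and $b^i\ne0$. The Brownian motion $w$ has covariance $W\succ0$ per unit time. A gain $K$, with $u=-Kx$, is *stabilizing* if $A_K=A-BK$ is Hurwitz. The stationary covariance $\Sigma$ then solves
$$A_K\Sigma+\Sigma A_K^T+W=0. \tag{1}$$
The loss of player $i$ is the stationary mean
$$J^i(K)=\mathbb E[x^TQ^ix+u^TR^iu]=\operatorname{tr}\big((Q^i+K^TR^iK)\Sigma\big).$$
Here $Q^i$ and $R^i$ are symmetric, $R^i$ has nonnegative diagonal, and $R^i_{ii}>0$. The same formula gives the total loss of the noise-free system with $\mathbb E[x_0x_0^T]=W$.

By (1), all stationary second moments are rational in $K$. We use the same symbols for these rational functions at gains that are not stabilizing. Equation (1) also gives
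$$\mathbb E[2x^TX(Ax+Bu)]=-\operatorname{tr}(XW)\quad\text{for every symmetric }X. \tag{2}$$

We consider two information structures.

**(F) Full-state feedback.** Player $i$ chooses the row $K^i$ of $K$.

**(L) Local feedback with local losses.** Player $i$ measures $y^i=(c^i)^Tx$, where $c^i\neq0$, and chooses $k_i\in\mathbb R$ in $u^i=-k_iy^i$. For weights $q_i,r_i>0$, its loss is
$$J^i(k)=\mathbb E[q_i(y^i)^2+r_i(u^i)^2]=(q_i+r_ik_i^2)\,(c^i)^T\Sigma c^i .$$

**Example (network game).** In (L), take $n=N$, $b^i=c^i=e_i$ and $W=2T$, with $T=\operatorname{diag}(T_1,\dots,T_N)$. The graph has an edge $i\to j$ when $i\ne j$ and $A_{ij}\neq0$. The network satisfies *detailed balance* if
$$A_{ij}T_j=A_{ji}T_i\quad\text{for all } i,j. \tag{3}$$
This is the classical condition for the stationary closed-loop process to be time reversible. It holds, for instance, for consensus dynamics on an undirected graph with equal noise levels.

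### 2.2 Nash equilibria and ordinal potentials

Only stabilizing profiles are admissible, and we assume that one exists.

**Definition 1.** An *improvement* is a change of one player's gain that strictly lowers that player's loss. A *Nash equilibrium* is a profile that admits no improvement. An *improvement cycle* is a nonempty sequence of improvements that returns to its starting profile. A function $\Pi$ is an *ordinal potential* if, under every unilateral change by any player $i$, the increments of $\Pi$ and $J^i$ have the same sign. It is an *exact potential* if the increments are equal.

An improvement cycle excludes every ordinal potential, whether continuous or not.

## 3 LQ ordinal potential games

### 3.1 Necessary conditions

The first lemma is a version of Ewerhart's conditions [4]. We include a proof for completeness.

**Lemma 2.** *Let player $i$ choose $z_i\in\mathbb R$ and have a loss $f^i(z)$ that is $C^2$ near $0$. Suppose $\partial_if^i(0)=0$ for all $i$, and put $\Lambda_{ij}=\partial_i\partial_jf^i(0)$.*

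*(a) If $\Lambda_{12}\Lambda_{21}<0$, every neighborhood of $0$ contains an improvement cycle of length four.*

*(b) If some neighborhood of $0$ contains no improvement cycle, then $\Lambda_{12}\Lambda_{23}\Lambda_{31}=\Lambda_{21}\Lambda_{32}\Lambda_{13}$.*

*Proof.* Restrict the two or three players involved to $z_i=t\epsilon_i\sigma_i$, where $\sigma_i=\pm1$, $\epsilon_i>0$, and $t>0$ is small. Keep the other players at $0$. Flipping $\sigma_i$ changes $f^i$ by
$$-2t^2\epsilon_i\sigma_i\sum_{j\ne i}\Lambda_{ij}\epsilon_j\sigma_j+o(t^2).$$
In (a), one player strictly prefers $\sigma_1=\sigma_2$ and the other strictly prefers $\sigma_1\neq\sigma_2$. This gives a four-cycle.

For (b), take indices modulo $3$ and suppose $|\Lambda_{12}\Lambda_{23}\Lambda_{31}|>|\Lambda_{21}\Lambda_{32}\Lambda_{13}|$. We can then choose $\epsilon$ with $|\Lambda_{i,i+1}|\epsilon_{i+1}>|\Lambda_{i,i-1}|\epsilon_{i-1}$ for all $i$. Player $i$ gains by flipping exactly when $\sigma_i\sigma_{i+1}\Lambda_{i,i+1}>0$. Call such a player active.

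Some sign vector has exactly one or two active players. At such a vector there is an active $i$ with $i-1$ inactive, and flipping $\sigma_i$ preserves the number of active players. Improvements therefore continue forever in a finite set, which yields a cycle. The reverse inequality is excluded in the same way. So the two products have equal absolute values, and by (a) their product is nonnegative. ∎

With vector strategies, part (a) applies at every profile, because each player can move tangentially to its own level set. This turns a sign condition into an identity.

**Lemma 3.** *Under (F), fix $K^3,\dots,K^N$ and regard $f=J^1$ and $g=J^2$ as functions of $(K^1,K^2)$. Suppose that some nonempty open set of stabilizing pairs contains no improvement cycle of length four. Then*
$$f''(v,w)\,g''(v',w')=f''(v',w')\,g''(v,w) \tag{4}$$
*for all $v,v'\in\ker d_1f$ and $w,w'\in\ker d_2g$. This holds at every pair, stabilizing or not, where $f,g$ are regular and $d_1f,d_2g\neq0$.*

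*Proof.* In the open set, Lemma 2(a) gives $f''(v,w)g''(v,w)\ge0$ on $\ker d_1f\times\ker d_2g$. Two linear forms whose product is nonnegative are linearly dependent. Hence, where $f''(v,w)\neq0$, the ratio $g''(v,w)/f''(v,w)$ is locally independent of $v$ and of $w$. The two bilinear forms are therefore dependent, which is (4).

When $d_1f\ne0$, its kernel consists of the vectors $d_1f(a)a'-d_1f(a')a$, and likewise for $d_2g$. Substituting these expressions makes (4) a rational identity, so it extends beyond the open set. ∎

### 3.2 Full-state feedback

**Theorem 4.** *Consider (F) with $(A,B)$ controllable, $n\ge3$ and $\operatorname{rank}B\ge2$. Exactly one of the following holds.*

*(i) There are constants $\lambda_i>0$ and $C_i$ such that $J^i=\lambda_iJ^1+C_i$ for all $i$.*

*(ii) Every nonempty open set of stabilizing gains contains an improvement cycle of length four.*

*In particular, the game has an ordinal potential if and only if (i) holds.*

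The proof carries (4) to gains of very large norm. The leading order makes the input weights proportional, and the next order makes the remaining difference of the losses constant.

*Proof.* Under (i), $J^1$ is an ordinal potential, so (ii) fails. Now suppose that a nonempty open set $\mathcal U$ of stabilizing gains contains no four-cycle. We prove (i).

Take two players with independent input vectors, say $1$ and $2$. Fix the other gains at values that occur in $\mathcal U$, and absorb them into $A$ and into the losses. In Steps 1–5, $B=[b^1,b^2]$, $u=(u^1,u^2)$, and $R^i$ denotes the corresponding $2\times2$ block. The pair $(A,B)$ is stabilizable, and the losses may now contain cross terms in $x$ and $u$.

After a change of state coordinates and a rescaling of $u^1,u^2$, we have $x=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^{n-2}$ and
$$B=\begin{bmatrix}I\\0\end{bmatrix},\qquad W=2\begin{bmatrix}\Theta&0\\0&I\end{bmatrix},\qquad \Theta=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix},\quad|\rho|<1 .$$
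Partition $A$ accordingly. By the Hautus test, $(A_{22},A_{21})$ is stabilizable.

*Step 1: the high-gain limit.* Write $K=\kappa[M,\ Z]$ with $M\in\mathbb R^{2\times2}$. Put $L=M^{-1}Z$ and $z=\xi+L\zeta$, so that $u=-\kappa Mz$. In the coordinates $(z,\zeta)$, write the closed-loop matrix and the covariance as
$$\begin{bmatrix}\hat A_1-\kappa M&\hat A_2\\A_{21}&A_L\end{bmatrix},\qquad\begin{bmatrix}U/\kappa&V/\kappa\\V^T/\kappa&Y\end{bmatrix}.$$
Here $A_L=A_{22}-A_{21}L$, and $\hat A_1,\hat A_2$ are polynomial in $L$. Equation (1) is a linear system for $(U,V,Y)$ whose coefficients are polynomial in $1/\kappa$. At $1/\kappa=0$ it reads
$$MU+UM^T=2(\Theta+LL^T),\qquad MV=\hat A_2Y+2L,\qquad A_LY+YA_L^T+2I=0. \tag{5}$$
This system is generically nonsingular, since some $A_L$ is Hurwitz. Near a generic $(M,Z)$, the solution is therefore analytic in $(1/\kappa,M,Z)$ up to $1/\kappa=0$. It follows that $J^i/\kappa$ converges, together with its derivatives, to
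$$h^i(M,Z)=\operatorname{tr}(R^iMUM^T).$$
From now on $U,V,Y$ denote the solution of (5).

*Step 2: the limiting losses.* Write
$$M=\begin{bmatrix}m_1&p_1\\p_2&m_2\end{bmatrix},\qquad s=m_1+m_2,\qquad\alpha=\frac{p_1}{m_1},\qquad\beta=\frac{p_2}{m_2},$$
and let $Z_1,Z_2$ be the rows of $Z$. By (5),
$$MU=\Theta+LL^T+\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix} \tag{6}$$
for a scalar $\omega$. The symmetry of $MUM^T$ gives $\omega=\omega_0+\omega_2$, where
$$\omega_0=\frac{p_1-p_2+\rho(m_1-m_2)}s,\qquad\omega_2=\frac{p_1|Z_2|^2-p_2|Z_1|^2+(m_1-m_2)Z_1\cdot Z_2}{s\det M}. \tag{7}$$
Dropping the player index, we have $h=h_0(M)+h_2(M,Z)$ with
$$h_0=R_{11}\big(m_1+(\rho+\omega_0)p_1\big)+2R_{12}\big(p_1+(\rho-\omega_0)m_1\big)+R_{22}\big(m_2+(\rho-\omega_0)p_2\big)$$
and $h_2=2\operatorname{tr}(PZZ^T)$. Here $P$ solves $M^TP+PM=R$, so
$$P=\frac{(\det M)R+(\operatorname{adj}M)^TR\operatorname{adj}M}{2s\det M}.$$
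Consequently, for a direction $a$ of $Z_1$ and a direction $a'$ of $Z_2$,
$$h_2''(a,a')=\frac{2m_1m_2\,\pi(\alpha,\beta)}{s\det M}\,a\cdot a',\qquad\pi=2R_{12}-R_{11}\alpha-R_{22}\beta. \tag{8}$$

In the coordinates $(m_1,p_1)$ and $(m_2,p_2)$ respectively, define
$$v=(\partial_{p_1}h_0^1,\,-\partial_{m_1}h_0^1),\qquad w=(\partial_{p_2}h_0^2,\,-\partial_{m_2}h_0^2),\qquad\chi_i=(h_0^i)''(v,w).$$
These are regular wherever $s\neq0$. Evaluate them at $m_1=p_1=0$, $m_2=1$. There $h_0^2=R^2_{22}(1+2\rho\beta+\beta^2)>0$, and Euler's identity gives
$$d\beta(w)=-h_0^2\neq0. \tag{9}$$
When the first row of $M$ vanishes, the gradient of $h_0^1$ in that row depends only on $\beta$. With $R=R^1$, its components are
$$g_1=R_{11}+(2R_{12}-R_{22}\beta)(\beta+2\rho),\qquad g_2=2R_{12}-(R_{11}+R_{22})\beta .$$
Thus $\chi_1=d\beta(w)\,(g_1'g_2-g_1g_2')$. At the root of $g_2$ we have $g_2'<0$ and $g_1=R_{11}(1+2\rho\beta+\beta^2)>0$. Hence
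$$\chi_1\neq0\ \text{ at }\ m_1=p_1=0,\ m_2=1,\quad\text{for all but finitely many }\beta. \tag{10}$$

*Step 3: the input weights are proportional.* By (10), $d_1h^1$ and $d_2h^2$ are generically nonzero. So (4) passes to the limit pair $(h^1,h^2)$, and extends as in Lemma 3. At $Z=0$, the vectors $v,w$ and all $Z$-directions lie in the relevant kernels. By (8), we obtain $\chi_1\pi^2=\chi_2\pi^1$, where the superscripts label players.

Set $m_2=1$ and let $m_1\to0$ with $\alpha,\beta$ fixed. The limits of $\chi_1,\chi_2$ do not depend on $\alpha$. By (10), the ratio $\pi^2/\pi^1$ does not depend on $\alpha$ either, so it equals $\lambda=R^2_{11}/R^1_{11}$. Therefore $R^2=\lambda R^1$. Moreover $\lambda>0$, because $R^2_{22}>0$ and $R^1_{22}\geq0$.

Divide $J^2$ by $\lambda$, which does not depend on the fixed gains. We write $R,h,\pi,\chi$ for the now common objects.

*Step 4: the difference $D=J^2-J^1$ has a constant limit.* The difference has no term quadratic in $u$. Subtracting a suitable instance of (2) removes all cross terms except an antisymmetric one:
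$$D=\text{const}+\mathbb E[x^T\Delta x]+\tfrac\gamma2\,\mathbb E[\xi_1u^2-\xi_2u^1].$$
As $\kappa\to\infty$, $\mathbb E[u\xi^T]$ tends to $-MU+MVL^T$. By (5), $MV$ and $Y$ depend only on $L$. Hence, by (6), $D$ tends to
$$\psi=E(L)+\gamma\omega$$
for a rational function $E$. Identity (4) remains true with $D''$ in place of $g''$. In the limit, $h''$ and $\psi''$ are therefore linearly dependent on $\ker d_1h\times\ker d_2h$. We show that $\gamma=0$ and that $E$ is constant.

Suppose that $\psi$ is not constant. Replace $Z$ by $tZ$, which preserves the dependence, and expand at $t=0$:
$$h_{[t]}=h_0+t^2h_2,\qquad\psi_{[t]}=\sum_jt^j\psi_j,\qquad\psi_j=E_j(L)+\gamma\omega_j .$$
The second series is a Laurent series, each $E_j$ is rational and homogeneous of degree $j$, and $\omega_j=0$ for $j\notin\{0,2\}$. Near a generic point it can be differentiated termwise. Let $\nu$ be the least index for which $\psi_\nu$ is not constant.

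At a generic point $\chi\ne0$. Adding $O(t^2)$ corrections in the $M$-directions to $v,a,w,a'$, we obtain $\tilde v,\tilde a\in\ker d_1h_{[t]}$ and $\tilde w,\tilde a'\in\ker d_2h_{[t]}$. These satisfy
$$h_{[t]}''(\tilde v,\tilde w)=\chi+O(t^2),\qquad h_{[t]}''(\tilde a,\tilde w)=O(t^2),\qquad h_{[t]}''(\tilde a,\tilde a')=t^2h_2''(a,a')+O(t^4).$$
The first relation shows that $\psi_{[t]}''=\mu(t)h_{[t]}''$ on the kernels, with
$$\mu(t)=t^\nu\psi_\nu''(v,w)/\chi+O(t^{\nu+1}).$$
The other two then show that $\psi_{[t]}''(\tilde a,\tilde w)$ and $\psi_{[t]}''(\tilde a,\tilde a')$ are $O(t^{\nu+2})$. Consequently,
$$\psi_j''(a,a')=\psi_j''(a,w)=0\qquad\text{for }j\in\{\nu,\nu+1\}. \tag{11}$$

If $\gamma\omega_j$ does not depend on $Z$, then (11) forces $E_j$ to be constant. Indeed, the first equation says that the Hessian of $E_j$ at $L$ vanishes on the pair $(M^{-1}e_1a,\ M^{-1}e_2a')$. Since $M$ and $L$ vary independently, the Hessian is zero, and $E_j=\text{const}+\langle G,L\rangle$. The second equation then reads
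$$\frac{m_2^2\,d\beta(w)}{\det M}\,\langle G,M^{-1}e_2a\rangle=0,$$
and (9) gives $G=0$.

If $\gamma=0$ or $\nu<0$, this contradicts the choice of $\nu$. So $\gamma\neq0$. Then $\psi_0=E_0(L)+\gamma\omega_0(M)$ is not constant, so $\nu=0$, and $E_0,E_1$ are constant. The coefficient of $t^2$ in $\psi_{[t]}''(\tilde a,\tilde a')$ now gives the rational identity
$$\chi\,\psi_2''(a,a')=\gamma\,\omega_0''(v,w)\,h_2''(a,a'). \tag{12}$$
Choose $(\alpha,\beta)$ with $\pi(\alpha,\beta)=0$, with $\alpha\beta\neq1$, and with $\beta$ as in (10). This is possible because $R_{11},R_{22}>0$. Fix a generic $L$, take $a'=a\neq0$ and $m_2=1$, and let $m_1\neq0$ be small. Then $\chi\ne0$, so (7), (8) and (12) give
$$0=m_1\psi_2''(a,a)=C+\frac{\gamma|a|^2}{1-\alpha\beta}\cdot\frac{m_1-1}{m_1+1}.$$
The term $C$ comes from $E_2$. It does not depend on $m_1$, because $m_1M^{-1}e_1$ and $M^{-1}e_2$ do not. Hence $\gamma=0$, a contradiction.

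Thus $\psi$ is constant. Since $\omega$ depends on $M$ for fixed $L$, we conclude that $\gamma=0$ and that $E$ is constant.

*Step 5: $D$ does not depend on $(K^1,K^2)$.* Up to a constant, $E(L)$ is the stationary mean of $x^T\Delta x$ for the reduced system with state $\zeta$, drift $A_{21}\xi+A_{22}\zeta$ and input $\xi=-L\zeta$. Fix a stabilizing $L_0$. Solving a Lyapunov equation gives a symmetric $X_0$ such that
$$\phi(x)=x^T\Delta x-2\zeta^TX_0(A_{21}\xi+A_{22}\zeta)$$
vanishes when $z_0:=\xi+L_0\zeta=0$. So $\phi=z_0^TG_1z_0+2z_0^TG_2\zeta$, with $G_1$ symmetric. Its reduced stationary mean at $L=L_0-\delta$ is
$$\operatorname{tr}(G_1\delta Y\delta^T)+2\operatorname{tr}(\delta^TG_2Y).$$
This mean is constant, by Step 4 and by (2) for the reduced system. Since $Y\succ0$, the first order in $\delta$ gives $G_2=0$, and then $G_1=0$. Thus $x^T\Delta x=2x^TX(Ax+Bu)$ with $X=\operatorname{diag}(0,X_0)$. By (2), $D$ is constant in $(K^1,K^2)$.

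*Step 6: the other gains.* Return to the $N$-player system. Write $D=\operatorname{tr}((Q+K^TRK)\Sigma)$, where $Q$ and $R$ now denote differences of weights. The gradient of $D$ is $2F\Sigma$, where
$$F=RK-B^TP,\qquad A_K^TP+PA_K+Q+K^TRK=0.$$
By Step 5, the rows $F^1$ and $F^2$ vanish on $\mathcal U$. Perturb $K^l$, for $l\geq3$, in the direction of a row vector $\delta$. Then
$$\dot P=\int_0^\infty e^{A_K^Tt}\big(\delta^TF^l+(F^l)^T\delta\big)e^{A_Kt}\,dt,\qquad (b^i)^T\dot P=R_{il}\,\delta\quad(i=1,2).$$
The symmetry of $\dot P$ gives $R_{1l}\,\delta b^2=R_{2l}\,\delta b^1$ for all $\delta$. Hence $R_{1l}=R_{2l}=0$. Taking $\delta=F^l$, we get
$$0=(b^1)^T\dot Pb^1=2\int_0^\infty(F^le^{A_Kt}b^1)^2\,dt .$$
Heymann's lemma [7] states that if $(A,B)$ is controllable and $0\ne b\in\operatorname{range}B$, then $(A_K,b)$ is controllable for some $K$. It is then controllable for generic $K$. So $F^l=0$ on $\mathcal U$, and the rational function $D$ is constant.

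We have shown that any two players with independent input vectors have losses related by a positive affine map. Since $\operatorname{rank}B\ge2$ and no $b^i$ is zero, such pairs connect all the players. ∎

**Remark 5.** If each player penalizes only its own input, the blocks in Step 3 cannot be proportional. Under the hypotheses of Theorem 4, every such game therefore satisfies (ii), whatever its state weights. The theorem also covers vector inputs: split each player into scalar players who share its loss.

### 3.3 Coupled dynamics and local feedback

We first give a sufficient condition, valid in any state dimension. It is the fluctuation–dissipation relation of statistical physics.

**Proposition 6.** *Under (L), suppose that for some matrix $\Gamma$ and some symmetric $H$,*
$$A=-\Gamma H,\qquad W=\Gamma+\Gamma^T,\qquad b^i=\Gamma c^i\ \text{ for all }i. \tag{13}$$
*Then, for all positive weights,*
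$$\Pi(k)=\log\det\Sigma(k)+\sum_{i=1}^N\log(q_i+r_ik_i^2) \tag{14}$$
*is an exact potential for the losses $\log J^i$, and hence an ordinal potential for the game.*

*Proof.* Put $H_k=H+\sum_ik_ic^i(c^i)^T$, so that the closed-loop matrix is $-\Gamma H_k$. If $H_k$ is invertible, then $H_k^{-1}$ solves (1). By Lyapunov's theorem, $k$ is stabilizing exactly when $H_k\succ0$, and then $\Sigma=H_k^{-1}$. Since $\det H_k$ is affine in $k_i$,
$$(c^i)^T\Sigma c^i=\frac{\partial_i\det H_k}{\det H_k}=\frac1{k_i+\ell_i}, \tag{15}$$
where $\partial_i\det H_k$ and $\ell_i$ do not depend on $k_i$. Hence $\log J^i-\Pi$ does not depend on $k_i$. ∎

Up to a constant, the first term of (14) is twice the entropy of the stationary state. Ordinal potentials of product form go back to the Cournot example of [11], and [12] develops the idea. We also recall a related determinant potential in work on supply function competition [3].

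Condition (13) covers every game with $n=1$ and $Q^i>0$ in which each player penalizes only its own input: take $\Gamma=W/2$ and $c^i=b^i/\Gamma$. So Theorem 4 does not extend to scalar plants.

**Example continued.** Under detailed balance, dividing $x_i$ and $u^i$ by $\sqrt{T_i}$ leaves the gains unchanged. It gives (13) with $\Gamma=I$ and $H=-T^{-1/2}AT^{1/2}$, so (14) is an ordinal potential.

The passage from exact to ordinal potentials is needed here. For $T=I$ and $A_{ij}\ne0$,
$$\partial_i\partial_jJ^i=2\Sigma_{ij}^2\Sigma_{ii}(q_i-r_ik_i\ell_i).$$
As $k_i\ell_i$ is not constant, this is a constant multiple of $\partial_i\partial_jJ^j$ for at most one value of $q_i$. For every other value, no positive rescaling of the losses has an exact potential.

Detailed balance is also necessary.

**Theorem 7.** *For a network game with $N\ge3$ and a strongly connected graph, the following are equivalent.*

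*(a) Detailed balance (3) holds.*

*(b) For all positive weights, (14) is an exact potential for the losses $\log J^i$.*

*(c) For all positive weights, the game has an ordinal potential.*

*(d) For all positive weights, the game has no improvement cycle.*

*Proof.* We have just shown that (a) implies (b), and clearly (b) implies (c) and (c) implies (d). Assume (d).

Put $M=\operatorname{diag}(k)-A$ and use its diagonal entries $m_i$ as variables, so that $M\Sigma+\Sigma M^T=2T$. For $i\ne j$ define
$$\Lambda_{ij}=\partial_i\partial_j\log J^i=\partial_i\partial_j\log|\Sigma_{ii}|.$$
These are rational functions of $m$ that do not depend on the weights.

*Step 1: an identity.* Let $m=\kappa\hat m$ with $\hat m\in(1,2)^N$ and $\kappa$ large. These gains are stabilizing, and $\kappa\Sigma$ is analytic in $(1/\kappa,\hat m)$ up to $1/\kappa=0$. Iterating the Lyapunov equation twice gives
$$\log\Sigma_{ii}=\log\frac{T_i}{m_i}+\sum_{j\ne i}\frac{A_{ij}}{T_i}S_{ij}+O(\kappa^{-3}),\qquad S_{ij}=\frac{A_{ij}T_j/m_j+A_{ji}T_i/m_i}{m_i+m_j}.$$
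Therefore
$$\Lambda_{ij}=\frac{A_{ij}}{T_i}\,\partial_i\partial_jS_{ij}+O(\kappa^{-5}). \tag{16}$$
The factor
$$\partial_i\partial_jS_{ij}=\frac{A_{ij}T_j(m_i+3m_j)/m_j^2+A_{ji}T_i(m_j+3m_i)/m_i^2}{(m_i+m_j)^3}$$
is symmetric in $i,j$ and homogeneous of degree $-4$. It is not identically zero when $A_{ij}\ne0$.

Let $g_i=-\partial_i\log\Sigma_{ii}$, which is $(1+o(1))/k_i$. The weights $r_i=1$ and $q_i=2k_i/g_i-k_i^2$ are positive, and they make $\partial_i\log J^i$ vanish at the given point for every $i$. Lemma 2 thus applies at each such point. It gives $\Lambda_{ij}\Lambda_{ji}\geq0$ there, and
$$\Lambda_{ij}\Lambda_{jl}\Lambda_{li}=\Lambda_{ji}\Lambda_{lj}\Lambda_{il}\quad\text{for distinct }i,j,l. \tag{17}$$
These points fill an open set, so (17) holds identically.

*Step 2: no $\Lambda_{ij}$ vanishes identically.* It suffices to take $i=1$. Let $M'$ be $M$ without its first row and column. Let $A_{1\bullet}$ and $A_{\bullet1}$ be the off-diagonal parts of the first row and column of $A$. Then
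$$\det M=(m_1-\varphi)\det M',\qquad\varphi=A_{1\bullet}(M')^{-1}A_{\bullet1}.$$
Take $m_2,\dots,m_N$ large and $m_1$ near $\varphi$. By Gershgorin's theorem, $M$ has one simple eigenvalue $\lambda$ near zero, and the others have positive real part. The quotient $\lambda/(m_1-\varphi)$ is analytic and nonzero.

Let $P$ be the spectral projector of $\lambda$. Then $\Sigma-PTP^T/\lambda$ is analytic, and $P_{11}=\partial_1\lambda\neq0$. So $(m_1-\varphi)\Sigma_{11}$ is analytic and nonzero. It follows that
$$\Lambda_{1j}=-\frac{\partial_j\varphi}{(m_1-\varphi)^2}+O(1),\qquad-\partial_j\varphi=\big(A_{1\bullet}(M')^{-1}\big)_j\big((M')^{-1}A_{\bullet1}\big)_j .$$
Expand the first factor in the variables $1/m_l$, as a sum over walks from $1$ to $j$. A shortest path contributes a monomial that no other walk contributes, because its vertices are ordered by their distance from $1$. So this factor is not identically zero. The same argument, with paths from $j$ to $1$, applies to the second factor.

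*Step 3: $A$ is symmetrizable.* By Step 2 and (17), $\Lambda_{ij}/\Lambda_{ji}=f_i/f_j$, where $f_1=1$ and $f_i=\Lambda_{i1}/\Lambda_{1i}$. So the products of $\Lambda$ in the two directions around any cycle agree. Compare leading terms using (16). For every directed cycle $i_1\to\dots\to i_p\to i_1$ of the graph,
$$A_{i_1i_2}\cdots A_{i_pi_1}=A_{i_2i_1}\cdots A_{i_1i_p}.$$
Every edge lies on a directed cycle, so $A_{ij}\ne0$ implies $A_{ji}\neq0$. The inequality $\Lambda_{ij}\Lambda_{ji}\ge0$ and (16) then give $A_{ij}A_{ji}>0$.

Hence there are $d_i>0$ with $d_j^2/d_i^2=A_{ij}/A_{ji}$ on every edge. Multiplying $x_i$ and $u^i$ by $d_i$ makes $A$ symmetric. It changes neither $\Lambda$ nor the validity of (3). We may therefore assume $A=A^T$, and it remains to prove $T_i=T_j$ on each edge.

*Step 4: reduction to two nodes.* Let $a=A_{12}\neq0$. Since the graph is connected and $N\ge3$, we may assume that node $3$ is adjacent to node $1$ or node $2$. Separate the last node, put $\epsilon=1/m_N$, and write
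$$M=\begin{bmatrix}\bar M&-c\\-c^T&1/\epsilon\end{bmatrix},\qquad\Sigma=\begin{bmatrix}\bar\Sigma&\epsilon\sigma\\\epsilon\sigma^T&\epsilon\tau\end{bmatrix}.$$
With $\bar T=\operatorname{diag}(T_1,\dots,T_{N-1})$, the Lyapunov equation becomes
$$\bar M\bar\Sigma+\bar\Sigma\bar M-\epsilon(c\sigma^T+\sigma c^T)=2\bar T,\qquad\sigma=\bar\Sigma c+\epsilon(\tau c-\bar M\sigma),\qquad\tau=T_N+\epsilon c^T\sigma .$$
For generic $\bar M$, the solution is analytic at $\epsilon=0$. Up to $O(\epsilon^2)$, $\bar\Sigma$ solves the Lyapunov equation of $\bar M-\epsilon cc^T$, and $\tau=T_N+\epsilon c^T\bar\Sigma c$.

Letting $\epsilon\to0$ therefore deletes node $N$, and preserves (17) for the remaining nodes. Delete nodes $N,\dots,4$ in this way. Then apply the expansion to node $3$, for which $c\neq0$. Each side of (17) contains two derivatives in $m_3$, so we may replace these by derivatives in $\epsilon$. At $\epsilon=0$ we obtain
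$$\Lambda_{12}\,\Xi_2\,\partial_1V=\Lambda_{21}\,\Xi_1\,\partial_2V, \tag{18}$$
where
$$V=c^T\bar\Sigma c,\qquad\Xi_i=\partial_i\partial_\epsilon\log\big|\bar\Sigma_{ii}(\bar M-\epsilon cc^T)\big|\ \Big|_{\epsilon=0}.$$
All quantities in (18) refer to the two-node network.

*Step 5: the noise levels agree.* Put $\delta=T_2-T_1$ and $s=m_1+m_2$. The two-node covariance is
$$\bar\Sigma=\frac1{m_1m_2-a^2}\left(\begin{bmatrix}T_1m_2&T_1a\\T_1a&T_2m_1\end{bmatrix}+\frac{\delta a}s\begin{bmatrix}a&m_1\\m_1&-a\end{bmatrix}\right).$$
Suppose $\delta\ne0$, and let $s\to0$ with $m_1$ fixed. Near such a point, $(\operatorname{tr}\bar M)\,\bar\Sigma_{ii}$ is a nonvanishing analytic function of $(m_1,m_2,a)$. Since $\operatorname{tr}(\bar M-\epsilon cc^T)=s-\epsilon|c|^2$, we get
$$\Lambda_{12},\ \Lambda_{21}=s^{-2}+O(1),\qquad\Xi_1,\ \Xi_2=-|c|^2s^{-2}+O(1).$$
As $\partial_iV=O(s^{-2})$, identity (18) implies $(\partial_1-\partial_2)V=O(1)$.

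On the other hand, $V-\varrho(m_1)/s$ is analytic near $s=0$, where
$$\varrho(m_1)=-\delta a\,\frac{a(c_1^2-c_2^2)+2c_1c_2m_1}{m_1^2+a^2}.$$
So $(\partial_1-\partial_2)V=\varrho'(m_1)/s+O(1)$, and $\varrho$ must be constant. It tends to zero at infinity, so it vanishes. This forces $c_1^2=c_2^2$ and $c_1c_2=0$, contradicting $c\neq0$. Hence $T_1=T_2$. ∎

## 4 Properties of games with detailed balance

The results of Sections 4.1 and 4.2 stated under (13) apply in particular to every network game with detailed balance, for any $N$ and any graph.

### 4.1 Existence of a Nash equilibrium

**Proposition 8.** *Under (L) and (13), the sublevel sets of $\Pi$ are compact subsets of the stabilizing set. The Nash equilibria are exactly the critical points of $\Pi$. In particular, a Nash equilibrium exists.*

*Proof.* The determinant of $H_k$ is affine in each $k_i$, so $\det H_k\le C\prod_i(1+|k_i|)$. Hence $\Pi\to\infty$ as $|k|\to\infty$. Also $\Pi\to\infty$ at the boundary of the stabilizing set, where $\det H_k=0$. So the sublevel sets are compact and $\Pi$ has a minimizer.

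The stabilizing set is convex. With $\theta_i=q_i/r_i$, equation (15) gives
$$J^i=r_i\Big(k_i-\ell_i+\frac{\theta_i+\ell_i^2}{k_i+\ell_i}\Big), \tag{19}$$
which is strictly convex in $k_i$. Since $\partial_iJ^i=J^i\partial_i\Pi$, the equilibria and the critical points coincide. ∎

### 4.2 Convergence of policy gradient to a Nash equilibrium

All players simultaneously follow the gradients of their own losses, with individual steps $\eta_i>0$:
$$k_i(m+1)=k_i(m)-\eta_i\,\partial_iJ^i(k(m)). \tag{20}$$

**Theorem 9.** *Assume (L) and (13). For every stabilizing $k(0)$ there is $\bar\eta>0$ such that, for all $\eta_1,\dots,\eta_N\in(0,\bar\eta]$, the iterates (20) remain stabilizing and converge to a Nash equilibrium.*

*Proof.* We use the standard descent argument for analytic functions [1]. Let $\mathcal C=\{\Pi\le\Pi(k(0))\}$. Choose a compact neighborhood of $\mathcal C$ inside the stabilizing set. On it, the first two derivatives of $\Pi$ are bounded, and each $J^i$ lies between two positive constants.

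The step from $k\in\mathcal C$ has components $d_i=-\eta_iJ^i\partial_i\Pi$. For small $\bar\eta$ it stays in the neighborhood, and Taylor's formula gives
$$\Pi(k+d)\le\Pi(k)-\tfrac12\sum_i\eta_iJ^i(\partial_i\Pi)^2\le\Pi(k)-c\,|\nabla\Pi(k)|\,|d|,$$
with $c>0$ independent of $k$. Thus the iterates stay in $\mathcal C$, and $\Pi(k(m))$ decreases to a limit $\Pi_\infty$. Put $\Delta_m=\Pi(k(m))-\Pi_\infty$.

The Łojasiewicz inequality says that, near any point $\bar k$, an analytic function satisfies $|\Pi-\Pi(\bar k)|^\vartheta\le C|\nabla\Pi|$ for some $C$ and some $\vartheta\in(0,1)$. Covering the compact set $\{\Pi=\Pi_\infty\}$ by finitely many such neighborhoods gives $\Delta_m^\vartheta\le C|\nabla\Pi(k(m))|$ for large $m$. By concavity,
$$|k(m+1)-k(m)|\le C'\big(\Delta_m^{1-\vartheta}-\Delta_{m+1}^{1-\vartheta}\big).$$
The steps are summable, so $k(m)$ converges. Its limit is a critical point of $\Pi$, and hence a Nash equilibrium. ∎

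Equilibria need not be unique under (13), since scalar games with an unstable plant can have several [2]. For networks with no unstable eigenvalue we can say more.

**Theorem 10.** *Consider a network game with detailed balance in which $A$ has no eigenvalue with positive real part. It has a unique Nash equilibrium $k^*$, and all $k_i^*>0$.*

*Let all $k_i(0)>0$. Put $a_i=|A_{ii}|$, $\theta_i=q_i/r_i$, and*
$$\underline k_i=\min\Big\{k_i(0),\sqrt{a_i^2+\theta_i}-a_i\Big\},\qquad\overline k_i=\max\big\{k_i(0),\sqrt{\theta_i}\big\},$$
$$\mu=\max_i\frac{a_i}{\sqrt{a_i^2+\theta_i}}<1,\qquad\tau=\min_i\frac{\eta_iT_ir_i}{\overline k_i+a_i}.$$
*If $\eta_iT_ir_i\le\underline k_i^2/(2\overline k_i)$ for all $i$, then the iterates (20) satisfy*
$$\Omega(k(m),k^*)-1\le\big(1-(1-\mu)\tau\big)^m\big(\Omega(k(0),k^*)-1\big),$$
*where $\Omega(k,k')=\max_i\max\{k_i/k_i',\,k_i'/k_i\}$.*

Neither the step sizes nor the rate involve $N$ or the off-diagonal entries of $A$.

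*Proof.* Here $H=-T^{-1/2}AT^{1/2}\succeq0$, so all positive gain vectors are stabilizing. The loss $J^i$ is $T_i$ times (19), and the best response is
$$\mathcal B_i(k)=\sqrt{\ell_i^2+\theta_i}-\ell_i>0 .$$
So every equilibrium is positive. For positive $k$, the Schur complement formula gives
$$\ell_i(k)=\min_{z:\,z_i=1}\Big(z^THz+\sum_{j\ne i}k_jz_j^2\Big)\in[0,a_i].$$
Since $H\succeq0$, this formula also shows $\ell_i(k)\le\Omega(k,k')\,\ell_i(k')$. In particular, $\ell_i$ is either always zero or always positive. In the latter case,
$$\frac{d\log\mathcal B_i}{d\log\ell_i}=-\frac{\ell_i}{\sqrt{\ell_i^2+\theta_i}}\in[-\mu,0].$$
In both cases,
$$\Omega(\mathcal B(k),\mathcal B(k'))\le\Omega(k,k')^\mu .$$
So $\mathcal B$ contracts Thompson's metric $\log\Omega$, which is complete on the positive orthant. It therefore has a unique fixed point $k^*$.

Differentiating (19) shows that (20) can be written as
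$$k_i^+=(1-\tau_i)k_i+\tau_i\mathcal B_i,\qquad\tau_i=\frac{\eta_iT_ir_i}{k_i+\ell_i}\Big(1+\frac{\mathcal B_i+\ell_i}{k_i+\ell_i}\Big).$$
We always have $\mathcal B_i\in[\underline k_i,\overline k_i]$. If $k_i$ lies in this interval, then $\tau\le\tau_i\le1$, so $k_i^+$ lies in it too.

Write $\Omega=\Omega(k,k^*)$. Using the convexity of $x\mapsto1/x$ for the second ratio, both $k_i^+/k_i^*$ and $k_i^*/k_i^+$ are at most $(1-\tau_i)\Omega+\tau_i\Omega^\mu$. The inequality $\Omega^\mu-1\le\mu(\Omega-1)$ completes the proof. ∎

Uniqueness persists when each gain is confined to an interval $[0,k_i^{\max}]$ with $k_i^{\max}>0$, as in [9], and $A$ is Hurwitz. The best response is then $\min\{\mathcal B_i,k_i^{\max}\}$, which is still a contraction.

### 4.3 Discrete time

The positive results also hold for the discrete-time dynamics and local policies of [8], now with coupled scalar nodes and an infinite horizon.

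**Proposition 11.** *Consider $x_{t+1}=Ax_t+u_t+w_t$, with white noise of covariance $2T$ and with (3). Let $u^i=-k_ix_i$ and $J^i=(q_i+r_ik_i^2)\Sigma_{ii}$, where $\Sigma$ is the stationary covariance. Call $k$ stabilizing if $A-\operatorname{diag}(k)$ has spectral radius below one, and assume that such a $k$ exists. Then (14) is an exact potential for the losses $\log J^i$, and the conclusions of Proposition 8 and Theorem 9 hold.*

*Proof.* Rescale so that $A=A^T$ and the noise covariance is $I$. With $F=A-\operatorname{diag}(k)$,
$$\Sigma=(I-F^2)^{-1}=\tfrac12\big[(I-F)^{-1}+(I+F)^{-1}\big].$$
Write the scalar Schur complements of $I-F$ and $I+F$ at entry $i$ as $\ell_i^++k_i$ and $\ell_i^--k_i$. Both are positive, and $\ell_i^\pm$ do not depend on $k_i$. Then
$$\Sigma_{ii}=\frac{\ell_i^++\ell_i^-}{2(\ell_i^++k_i)(\ell_i^--k_i)}.$$
Up to a factor independent of $k_i$, the denominator is $\det(I-F^2)$. So $\Sigma_{ii}/\det\Sigma$ does not depend on $k_i$, which proves the first claim.

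The stabilizing set is bounded and convex, and $\Pi\to\infty$ at its boundary. As a function of $k_i$, the loss $J^i$ is a positive convex function divided by a positive concave one, so its critical points are global minima. The rest of the proofs of Proposition 8 and Theorem 9 applies unchanged. ∎

## 5 Conclusion

For controllable plants with at least three states and two independent inputs, full-state feedback admits an ordinal potential only when interests are identical up to scale and constants. With local feedback and local losses, detailed balance provides an ordinal potential for any weights and any coupling strength. On strongly connected networks of at least three scalar nodes with independent noises, no other dynamics have this property.

Several cases remain open. Theorem 4 does not cover $n=2$, or plants with $n\ge2$ and a single input direction. Theorem 7 concerns all weights at once, and does not treat correlated noises or vector-valued nodes. Both necessity results are proved only in continuous time.
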